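# An $L^p$-Difference Algorithm with Fast Updates at Very Small Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two functions with $n$ values each, all less than $M$, arrive in a data stream in an arbitrary fixed order. We want to approximate $\sum_i|a_i-b_i|^p$ with relative error $\varepsilon$ and failure probability $\delta$, for a fixed rational $p\in(0,2]$. Known space-optimal algorithms reach failure probability $\delta$ by repetition, so their time per item grows linearly with $\log(1/\delta)$.

We show that this growth is avoidable. For $0<p\le1$ we use $O(\varepsilon^{-2}\log(1/\delta)\log(nM))$ bits and worst-case time $\log^{O(1)}(nM)$ per item, whatever $\varepsilon$ and $\delta$ are. For $1<p<2$ the space is the same and the time is larger by a factor of at most $(\log(1/\delta))^{1-1/p}$. For $p=2$ this time bound holds with an extra factor $\log^{O(1)}(nM)$ in space. For every $p\le 2$, time $\log^{O(1)}(nM)$ is possible in space polynomial in $\log(nM)\log(1/\delta)/\varepsilon$. These bounds improve on earlier ones once $\log(1/\delta)$ exceeds a fixed power of $\log(nM)$. The algorithm is explicit, stores all of its random bits, and also handles polynomial-length streams of insertions and deletions.

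## 1 Introduction

Suppose that two sites each record an integer-valued function on a domain of size $n$, with values in $[0,M)$. A monitor sees the values $a_i$ and $b_i$ once, in an order it does not control. Fong and Strauss [FS01] proved that, for rational $p\in(0,2]$, the monitor can approximate $\sum_i|a_i-b_i|^p$ with space and per-item time $(\log n\log M\log(1/\delta)/\varepsilon)^{O(1)}$.

Throughout, logarithms are to base 2, and
$$\lambda=\lceil\log(1/\delta)\rceil,\qquad w=\lceil\log(nM)\rceil .$$

The space complexity has since been determined. It is $O(\varepsilon^{-2}\lambda w)$ bits [AMS96, KNW10], and this is optimal when $M\le n^{O(1)}$ and $\lambda/\varepsilon^2\le n^{1-\Omega(1)}$ [JW13]. In that space, the dependence of the per-item time on $1/\varepsilon$ has been made polylogarithmic [KNPW11]. The dependence on $\lambda$ has remained linear, because every item is fed to $\Theta(\lambda)$ independent copies of the algorithm.

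We remove the dependence on $\lambda$ for $p\le1$ and reduce it polynomially for $p>1$:

| Source | Range | Space in bits | Time per item |
|---|---|---|---|
| [KNPW11], repeated | $0<p<2$ | $O(\varepsilon^{-2}\lambda w)$ | $O(\lambda\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ |
| This paper | $0<p\le1$ | $O(\varepsilon^{-2}\lambda w)$ | $w^{O(1)}$ |
| This paper | $1<p<2$ | $O(\varepsilon^{-2}\lambda w)$ | $w^{O(1)}(1+\varepsilon^{2/p-1}\lambda^{1-1/p})$ |
| This paper | $p=2$ | $\varepsilon^{-2}\lambda\,w^{O(1)}$ | $w^{O(1)}\sqrt\lambda$ |
| This paper | $1<p\le2$ | $(\varepsilon^{-2}\lambda+(\lambda/\varepsilon)^p)\,w^{O(1)}$ | $w^{O(1)}$ |

Here $p$ is a fixed rational, and all constants, including exponents, may depend on it. The four new rows are instances of one trade-off, Theorem 4. In particular, the theorem of [FS01] holds over its whole range with $\varepsilon$ and $\delta$ deleted from the time bound.

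### 1.1 Very Small Failure Probabilities

Very small $\delta$ arises when one sketch must survive a large union bound. For example, a sketch of $\langle a_i\rangle$ may have to be compared with every member of a family of $2^t$ candidate functions, or with a member chosen after looking at the sketch. This calls for $\lambda\approx t$. If $t=n^{0.1}$ and $M\le n^{O(1)}$, repetition spends polynomial time on each item. For the $L^1$-difference, our algorithm spends polylogarithmic time in the same space.

We have not optimized the power of $w$, which is large. We claim no improvement when $\delta$ is constant or inverse polynomial in $n$.

### 1.2 Organization

Section 2 fixes the model and collects the tools. Section 3 states and proves the main theorem. Section 4 compares it with earlier work, credits the ideas we use, and lists open problems.

## 2 Background

### 2.1 Model of Computation

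We work with a vector $x\in\mathbb Z^n$, initially zero. An item $(i,\Delta)$, with $|\Delta|\le M$, adds the integer $\Delta$ to $x_i$. The stream has length $(nM)^{O(1)}$ and does not depend on the algorithm's random choices. At its end, $\|x\|_\infty\le M$. The goal is to approximate
$$F(x)=\sum_i|x_i|^p .$$
The model of [FS01] is the special case in which the items are $(i,a_i)$ and $(i,-b_i)$.

Time is measured on a RAM with $O(w)$-bit words. Space includes all stored random bits. We write $t_+=\max(t,0)$.

### 2.2 Hashing in Batches and Dispersers

**Lemma 1.** *Let $m\le n$ and $K=O(m)$. A $K$-wise independent hash function with $O(w)$-bit keys and values can be stored in $O(K)$ words. It can be evaluated on any $m$ keys in time $m\,w^{O(1)}$ using $O(m)$ words.*

*Proof.* Take a random polynomial of degree less than $K$ over a binary field. Cut both its coefficients and the keys into blocks of size $\lceil m/w^3\rceil$. Fast multipoint evaluation [GG13] evaluates a polynomial of degree less than $t$ at $t$ points in $O(t\log^3 (2t))$ field operations. Each of the $O(w^6)$ pairs of blocks therefore needs $O(m)$ field operations and $O(m)$ words. Combine the partial values by Horner's rule. ∎

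**Lemma 2** (Ta-Shma, Umans and Zuckerman [TUZ07]). *For each power of two $s\le n$ there is a bipartite graph with left side $[n]$, left degree $D=\log^{O(1)}n$, and a right side of size $\Omega(sD/\log^3n)$, in which any $s$ left vertices are together adjacent to at least half of the right side. Neighbors are computable in time $\log^{O(1)}n$.*

The right side of such a graph has at most $2sD$ vertices.

### 2.3 Limited Independence

We use two standard facts. The first is Bernstein's inequality in moment form. If the $Z_j$ are independent with mean zero, $|Z_j|\le B$ and $\sum_j\mathbb EZ_j^2\le V$, then for $r\ge2$,
$$\Big(\mathbb E\Big|\sum_jZ_j\Big|^r\Big)^{1/r}=O(\sqrt{rV}+rB).\tag{1}$$

The second concerns negative association [JP83, DR98]. Let $(\Lambda_r)$ be a sum of independent nonnegative random vectors, each having at most one nonzero entry. Then $(\Lambda_r)$ is negatively associated. In particular, for every nonnegative monotone $f$ and every set $S$,
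$$\mathbb E\prod_{r\in S}f(\Lambda_r)\le\prod_{r\in S}\mathbb Ef(\Lambda_r).\tag{2}$$

**Lemma 3.**

*(a) If the random variables $X_j$ lie in $[0,1]$, $\ell\ge1$ is an integer and $a>0$, then*
$$\Pr\Big(\sum_jX_j\ge a+\ell\Big)\le a^{-\ell}\sum_{j_1,\dots,j_\ell\text{ distinct}}\mathbb E[X_{j_1}\cdots X_{j_\ell}].$$

*(b) Let $u\ge1$ be an integer. Let $(A_j)$ be real random variables and $(\sigma_j)$ uniform signs. Suppose that each family is $14u$-wise independent and that the two families are independent of each other. If $\sum_j\mathbb E\min(1,A_j^2)\le u/11$, then*
$$\Big|\mathbb E\,e^{\mathrm i\sum_j\sigma_jA_j}-\prod_j\mathbb E\cos A_j\Big|\le3\cdot2^{-u}.$$

*Proof.* (a) Suppose $\sum X_j\ge a+\ell$. Sum the products over $j_\ell$, then over $j_{\ell-1}$, and so on. Each step contributes a factor of at least $a$. Now apply Markov's inequality.

(b) Put $V=\sum_j\min(1,A_j^2)$. By (a) with $a=\ell=u$, we have $\Pr(V\ge2u)\le11^{-u}$.

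Fix the $A_j$ with $V<2u$. Fewer than $2u$ of them exceed 1 in absolute value. Let $S$ be the sum of $\sigma_jA_j$ over the others. Replacing $e^{\mathrm iS}$ by its Taylor polynomial of degree $12u-1$ causes an expected error of at most
$$\frac{\mathbb ES^{12u}}{(12u)!}\le\frac{(V/2)^{6u}}{(6u)!}\le2^{-6u}.$$
After this replacement each term involves fewer than $14u$ signs, so its expectation is the same as for fully independent signs. The conditional expectation of $e^{\mathrm i\sum\sigma_jA_j}$ is therefore within $2^{1-6u}$ of $\prod_j\cos A_j$.

Next put $t_j=1-\cos A_j\le2\min(1,A_j^2)$ and $t_I=\prod_{j\in I}t_j$. Then
$$\prod_j(1-t_j)=\sum_{|I|<u}(-1)^{|I|}t_I+(-1)^u\sum_{|I|=u}t_I\prod_{j>\max I}(1-t_j).$$
The first sum has the same expectation as under full independence. Since $|1-t_j|\le1$, the second has expected absolute value at most $(2u/11)^u/u!\le2^{-u}$, under limited or full independence. The total error is at most $2\cdot11^{-u}+2^{1-6u}+2^{1-u}\le3\cdot2^{-u}$. ∎

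## 3 The Algorithm

**Theorem 4.** *Fix a rational $p\in(0,2]$. There is a constant $c$ with the following property. Let $n,M\ge2$ and $0<\varepsilon,\delta<1/2$. Let $m\ge\lambda/\varepsilon^2$, and if $p=2$ let $m\ge w^c\lambda/\varepsilon^2$. Then, in the model of Section 2.1, a one-pass algorithm outputs $X$ with*
$$\Pr\big(|X-F(x)|\le\varepsilon F(x)\big)\ge1-\delta,$$
*using $O(mw)$ bits and worst-case time*
$$O\!\left(w^{c}\Big(1+\frac{\lambda}{\varepsilon\,m^{1/p}}\Big)\right)$$
*per item. Pre- and post-processing take time polynomial in $n$ and $w$.*

### 3.1 Intuition

Informally, failure probability $2^{-\lambda}$ lets an adversary dictate up to $\lambda$ of our random choices. If each coordinate touches only a few counters, the adversary can control every counter touched by the largest coordinates. Random hashing alone cannot protect them.

We therefore use two deterministic safeguards. A disperser spreads every small set of coordinates over many *cells*. Within a cell, a Reed–Solomon code ensures that two coordinates share few counters. Randomness is needed mainly to cancel the many small coordinates.

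Suppose $F(x)\approx1$, so that a small coordinate has size about $m^{-1/p}$ or less. If a coordinate is read as an average of $d$ counters, then $\lambda$ badly placed small coordinates move the reading by about $\lambda m^{-1/p}/d$. Making this smaller than $\varepsilon$ gives the time bound of the theorem.

After the stream ends, we take three steps.

1. Find a sparse $z$ such that $y=x-z$ has only small entries, apart from some of negligible total mass.
2. Replace the large entries of $z$ by a moderate constant. This turns $x$ into a vector $\tilde x$ with essentially no large entries. Estimate $F(x)-F(\tilde x)$ by a Taylor series in $y$.
3. Estimate $F(\tilde x)$ from a sparse sketch with stable coefficients.

### 3.2 Parameters

It suffices to achieve relative error $O(\varepsilon)$. Changing $\varepsilon$ and $m$ by constant factors, we may assume that both are powers of two and that $\varepsilon$ is less than a small constant.

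If $m>n$, we store $x$. So let $m\le n$, which gives $\lambda,1/\varepsilon\le n$.

Suppose that $\lambda$ is at most a fixed power of $w$. Then we take the median of $O(\lambda)$ copies of a known algorithm with success probability $2/3$ and space $O(\varepsilon^{-2}w)$. For $p<2$ its update time is $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ [KNPW11], with buffered work spread out as in Section 3.9. For $p=2$ its update time is $O(1)$ [TZ04]. Thus we may assume that $\lambda$ exceeds any fixed power of $w$ that we need.

Let $Q=w^{O(1)}$ be a power of two that exceeds the polylogarithmic quantities in Lemma 2, and exceeds $Cw^3$ for a sufficiently large constant $C$. Put $\bar p=\max(p,1)$ and
$$k=\frac{m}{Q^{40}},\qquad d=\Big\lceil Q^{18}\Big(1+\frac{\lambda}{\varepsilon k^{1/\bar p}}\Big)\Big\rceil,\qquad J=\log(1/\varepsilon).$$
For $p<2$, let $T$ be the least power of two that is at least $Q^{80/(2-p)}$. For $p=2$, let $T=Q^{40}$, and choose $c$ so that $m\ge Q^{70}\lambda/\varepsilon^2$. In both cases $Q^{40}\le T\le w^{O(1)}$.

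Until Section 3.7, assume that the post-processing is given a power of two $\theta$ with
$$F(x)\le U:=k\theta^p.$$
It will estimate $F(x)$ to within $O(\varepsilon U)$. The stored sketch does not depend on $\theta$. Put $\alpha=T\theta$.

All steps commute with scaling $x$ and $\theta$ together, so in the analysis we take $U=1$. Our choices then give
$$\lambda\,\theta^2\alpha^{p-2}\le\varepsilon^2Q^{-30},\qquad \frac{\lambda\,\theta^{\min(p,1)}}{d}\le\varepsilon Q^{-15}.\tag{3}$$

### 3.3 Construction of the Cell Sketch

#### 3.3.1 Cells and counters

The *levels* are $s=1,2,4,\dots,4k$. There are at most $w$ of them. Level $s$ has a set $W_s$ of cells, and coordinate $i$ is a *member* of the cells in a set $\Gamma_s(i)\subseteq W_s$. We require
$$|W_s|\le Qs,\qquad|\Gamma_s(i)|\le Q,\qquad|\Gamma_s(S)|\ge s/Q\ \text{ whenever }|S|\ge s.\tag{4}$$

For $s\le\lambda$ we use Lemma 2. For $s>\lambda$ we take $W_s=[s]$ and let $\Gamma_s(i)$ consist of $Q$ hash values. With $Qs$-wise independence, the probability that some $s$ coordinates lie in only $s/2$ cells is at most $n^s2^s2^{-Qs}\le2^{-4\lambda}$. So (4) holds at such a level except with this probability.

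Let $d_s$ be the largest power of two not exceeding $\min\big(d,\sqrt{m/(Q^3s)}\big)$, and let $q_s=m/(Q^3sd_s)$. Then
$$Q^{18}\le d_s\le q_s,\qquad\frac1{d_s}\le\frac2d+2\sqrt{\frac{Q^3s}{m}}.\tag{5}$$
Each cell of level $s$ holds a $d_s\times q_s$ array of counters. Its columns are indexed by the field $\mathbb F_{q_s}$ and its rows by $d_s$ elements of that field. Over all levels there are at most $wm/Q^2\le m/Q$ counters.

If $i$ has binary digits $i_1,\dots,i_w$, put $P_i(t)=\sum_{l=1}^wi_lt^l$. Each pair $(c,i)$ of a cell and a coordinate has a uniform shift $g_{c,i}\in\mathbb F_{q_s}$ and a uniform sign $\sigma_{c,i}$. On item $(i,\Delta)$, in every cell $c$ containing $i$ and every row $t$, we add $\sigma_{c,i}\Delta$ to the counter in column $P_i(t)+g_{c,i}$.

One hash function supplies the pairs $(g_{c,i},\sigma_{c,i})$. An independent one supplies the random sets $\Gamma_s(i)$. Both are $K$-wise independent, with $K=8\lambda+kQ^2$.

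#### 3.3.2 Errors in the cells

The sketch is linear, so for a known $z$ we can form the sketch of $y=x-z$. For a member $i$ of $c$, let $\hat y_{c,i}$ be $\sigma_{c,i}$ times the average of the $d_s$ counters of $i$ in $c$. Then $\hat y_{c,i}=y_i+\eta_{c,i}$, where
$$\eta_{c,i}=\sigma_{c,i}\sum_{j\ne i:\ c\in\Gamma_s(j)}\sigma_{c,j}\,y_j\,\frac{o_c(i,j)}{d_s}.$$
Here $o_c(i,j)$ counts the rows $t$ with $P_i(t)+g_{c,i}=P_j(t)+g_{c,j}$. The same formula defines $\eta_{c,i}$ when $i$ is not a member of $c$.

The polynomial $P_i-P_j$ is nonconstant, so $o_c(i,j)\le w$ always. Over the choice of $g_{c,j}$, the mean of $o_c(i,j)$ is $d_s/q_s$. Define
$$\zeta_c=\Big(\max_{i\text{ a member of }c}|\eta_{c,i}|-\theta\Big)_+,\qquad e(y)=\sum_i(|y_i|-7\theta)_+,\qquad B_s=Q^5\theta\Big(\sqrt{\lambda s}+\frac\lambda d\Big),$$
with $\zeta_c=0$ for an empty cell.

**Lemma 5.** *Fix a level $s$ and a vector $z$ with at most $Q^5k$ nonzero entries, and let $y=x-z$.*

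*(a) With probability at least $1-2^{-4\lambda}$, the sum $\sum_{c\in W_s}\zeta_c$ is at most $Q^{-10}(\theta\lambda+e(y))$ and, if $e(y)\le\theta\lambda$, also at most $B_s$.*

*(b) Suppose $e(y)\le\theta\lambda$. Fix $\Gamma_s$, some distinct cells $c$ of level $s$, a member $i_c$ of each, and weights $|v_c|\le1$. Then $|\sum_cv_c\eta_{c,i_c}|\le B_s$ with probability at least $1-2^{-4\lambda}$.*

*Proof.* Let $y'$ be $y$ with its entries clipped to $[-7\theta,7\theta]$, so that $\|y-y'\|_1=e(y)$. At most $k$ entries of $x$ exceed $\theta$ in absolute value. The squares of the others sum to at most $\theta^{2-p}=k\theta^2$. Hence $\|y'\|_2^2\le Q^6k\theta^2$.

Fix $t$ distinct cells $c$, a coordinate $i_c$ for each, and weights $|v_c|\le1$. The contribution of $y-y'$ to $\sum_cv_c\eta_{c,i_c}$ is always at most $Qw\,e(y)/d_s$ in absolute value.

Write the contribution of $y'$ as $\sum_jZ_j$, where $Z_j$ collects the terms containing $y'_j$. Assume for the moment that all hash values are independent, and condition on the pairs $(g_{c,i_c},\sigma_{c,i_c})$. The $Z_j$ are then independent with mean zero, and
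$$|Z_j|\le\frac{7\theta Qw}{d_s},\qquad\mathbb EZ_j^2\le(y'_j)^2\,\frac{N_j\,w}{d_sq_s}.$$
Here $N_j$ is the expected number of chosen cells that contain $j$.

If $\Gamma_s$ is fixed then $N_j\le Q$, and we put $t^*=s$. If $\Gamma_s$ is random then $N_j\le Qt/s$, and we put $t^*=t$. In both cases $\sum_j\mathbb EZ_j^2\le wQ^{-30}\theta^2t^*$. By (1) and Markov's inequality, for even $r$ and with probability at least $1-2^{-r}$,
$$\Big|\sum_cv_c\eta_{c,i_c}\Big|\le O\Big(Q^{-15}\theta\sqrt{wrt^*}+\frac{Qw(\theta r+e(y))}{d_s}\Big).\tag{6}$$

We use (6) only with $r\le4\lambda+4wt$. Each term in the expansion of the $r$th moment involves at most $2r\le K$ shift-and-sign pairs. When $\Gamma_s$ is random, it also involves at most $Qr$ values defining $\Gamma_s$. In that case $\lambda,t\le4k$, so $Qr\le K$. The moment is therefore unchanged under $K$-wise independence, and (6) holds for our hash functions.

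For (b), take $r=4\lambda$ and $t^*=s$. By (5) and $\lambda\le m$, the right side of (6) is at most $B_s$.

For (a), take $r=4\lambda+4wt$. There are at most $(2n|W_s|)^t\le2^{3wt}$ ways to choose $t$ cells, a coordinate for each, and weights $\pm1$. So with probability at least $1-2^{-4\lambda}$, (6) holds for all these choices and all $t\ge1$.

Put $\lambda_s=\min(\lambda,s)$. We have
$$\sqrt{(\lambda+wt)t^*}\le Q\big(\sqrt{\lambda\lambda_s}+t\big).$$
For $s\le\lambda$ this follows from $t\le Qs$, and for $s>\lambda$ from $t^*=t\le\lambda+wt$. The right side of (6) is thus at most
$$t\theta+Q^{-13}\theta\sqrt{\lambda\lambda_s}+Q^2(\theta\lambda+e(y))/d_s .$$
Choose the cells with $\zeta_c>0$, a member with the largest error in each, and the signs of those errors. Subtracting $t\theta$ gives
$$\sum_{c\in W_s}\zeta_c\le Q^{-13}\theta\sqrt{\lambda\lambda_s}+Q^2(\theta\lambda+e(y))/d_s .$$
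Both claims follow from (5). ∎

Post-processing consults the cell sketch in $O(w)$ *rounds*. A round *succeeds* if (4) holds at every level and the conclusions of Lemma 5 that we invoke in that round hold. Sections 3.3.3–3.5 assume that all rounds succeed. Section 3.7 bounds the probability that one does not.

#### 3.3.3 Refining an approximation

**Lemma 6.** *Let $s$ be a level and $L$ a set of at most $Q^4s$ coordinates. In polynomial time we can split $L$ into at most $Q^7$ groups and assign each $i\in L$ a cell $c(i)$ containing it, so that each group uses distinct cells of a single level $s'\le s$.*

*Proof.* Let $L'$ be the unassigned part of $L$, and let $s'$ be the largest level not exceeding $\min(s,|L'|)$. In each cell of $\Gamma_{s'}(L')$ choose one member from $L'$. By (4), at least $s'/Q^2$ distinct coordinates are chosen. They form the next group, and each is assigned one cell that chose it.

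At most $Q^6$ groups are formed while $|L'|\ge s$. After that, at most $Q^2$ are formed at each level. ∎

The procedure $\mathrm{Refine}(s)$ takes one round and acts on the current $z$ as follows.

1. At each level $s'\le s$, every cell $c$ nominates its $2Q^2s/s'$ members with the largest $|\hat y_{c,i}|$, or all its members if it has fewer. Let $L$ be the set of nominees. Then $|L|\le2wQ^3s\le Q^4s$.
2. Apply Lemma 6 to $L$, and add $\hat y_{c(i),i}$ to $z_i$ for each $i\in L$.

**Lemma 7.** *Suppose that at most $s$ coordinates have $|y_i|>\beta$, and that $\sum_{c\in W_{s'}}\zeta_c\le Z$ at each level $s'\le s$. Let $y^{\rm new}$ be the residual after $\mathrm{Refine}(s)$. There is a nonnegative vector $f$ with $\|f\|_1\le Q^8Z$ such that*
$$|y_i^{\rm new}|\le\theta+f_i\quad(i\in L),\qquad|y_i^{\rm new}|=|y_i|\le\beta+2\theta+f_i\quad(i\notin L).$$

*Proof.* For $i\in L$ take $f_i=\zeta_{c(i)}$. By Lemma 6 these sum to at most $Q^7Z$.

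For $i\notin L$ take $f_i=(|y_i|-\beta-2\theta)_+$, and list these values as $f_{(1)}\ge f_{(2)}\ge\cdots$. At most $s$ of them are positive. Fix a level $s'\le s$ with $f_{(s')}>0$.

Call a cell of level $s'$ *crowded* if at least $2Q^2s/s'$ of its members have $|y_j|>\beta$. At most $s'/(2Q)$ cells are crowded. By (4), the first $s'$ coordinates of our list meet at least $s'/(2Q)$ uncrowded cells.

Such a cell $c$ passed over a coordinate $i$ with $f_i\ge f_{(s')}$, and it nominated some $j$ with $|y_j|\le\beta$. Therefore
$$|y_i|-\theta-\zeta_c\le|\hat y_{c,i}|\le|\hat y_{c,j}|\le\beta+\theta+\zeta_c,$$
so $\zeta_c\ge f_{(s')}/2$. It follows that $s'f_{(s')}\le4QZ$. Summing over the levels gives $\sum_{i\notin L}f_i\le4wQZ$. ∎

### 3.4 Recovering the Large Coordinates

Start from $z=0$ and run two phases.

* **Phase 1.** Repeat $O(w)$ times: run $\mathrm{Refine}(4k)$, then set to zero all but the $2k$ entries of $z$ that are largest in absolute value.
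* **Phase 2.** Run $\mathrm{Refine}(s)$ for $s=4k,2k,\dots,1$.

At all times $z$ has at most $2k+8Q^4k\le Q^5k$ nonzero entries, as Lemma 5 requires. Call $i$ *bad* if the final residual has $|y_i|>\alpha$.

**Lemma 8.** *The final residual satisfies $e(y)\le\theta\lambda$ and $\sum_{i\text{ bad}}|y_i|^p\le2\varepsilon^{\bar p}$.*

*Proof.* *Phase 1.* Let $A=\{i:|x_i|>\theta\}$, so $|A|\le k$. At the start of a round, at most $3k$ coordinates have $|y_i|>\theta$. Lemmas 5(a) and 7, with $\beta=\theta$, show that after refinement
$$|x_i-z_i|\le3\theta+f_i\ \text{ for all }i,\qquad\|f\|_1\le Q^{-2}(\theta\lambda+e(y)).$$

Now consider the nonzero entries that are set to zero. If such an $i$ is outside $A$, its new residual is at most $\theta$. At least $k$ retained entries are outside $A$, so we can match each discarded $i\in A$ to its own retained $j\notin A$. Since $|z_i|\le|z_j|$,
$$|x_i|\le|z_j|+3\theta+f_i\le7\theta+f_i+f_j .$$
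The new value of $e$ is thus at most $2\|f\|_1\le(\theta\lambda+e(y))/Q$. Initially $e(y)\le\|x\|_1\le nk^{1/p}\theta$. After $O(w)$ rounds, $e(y)\le\theta\lambda/2$.

*Phase 2.* Let $f^{(s)}$ be the vector that Lemma 7 gives in round $s$. While $e(y)\le\theta\lambda$, a round increases $e(y)$ by at most $\|f^{(s)}\|_1\le2Q^{-2}\theta\lambda$. There are at most $w$ rounds, so $e(y)\le\theta\lambda$ throughout. Lemma 5(a) then also gives $\|f^{(s)}\|_1\le Q^8B_s$.

The thresholds we use in Lemma 7 are
$$\beta_{4k}=\theta,\qquad\beta_{s/2}=\beta_s+2\theta+2Q^8B_s/s .$$
Before the first round, at most $3k$ entries exceed $\beta_{4k}$. After round $s$ we have $|y_i|\le\beta_s+2\theta+f_i^{(s)}$ for all $i$, so at most $s/2$ entries exceed $\beta_{s/2}$. This verifies the hypothesis of Lemma 7 by induction.

A later round $s'$ either leaves $y_i$ alone or makes $|y_i|\le\theta+f_i^{(s')}$. So for every level $s$, the final residual obeys
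$$|y_i|\le\beta_s+2\theta+\sum_{s'\le s}f_i^{(s')}.$$
Let $y^*_r$ be the $r$th largest of the final $|y_i|$. Since $B_s$ increases and $B_s/s$ decreases with $s$, we get $y_s^*\le(2w+3)\theta+3wQ^8B_s/s$. Rounding $r$ down to a level gives
$$y_r^*\le Q^{14}\theta\max\Big\{1,\ \sqrt{\lambda/r},\ \frac{\lambda}{dr}\Big\}\qquad(1\le r\le4k).\tag{7}$$

*The bad mass.* At $r=4k$, (7) is at most $Q^{36}\theta\le\alpha$. So every bad coordinate has rank less than $4k$, and for its rank the maximum in (7) is the second or third term.

Where it is the second, use $(y_r^*)^p\le\alpha^{p-2}(y_r^*)^2$. By (3), these coordinates contribute at most $Q^{29}\lambda\theta^2\alpha^{p-2}\le\varepsilon^2$.

Where it is the third, the values $y^*_r$ sum to at most $Q^{15}\theta\lambda/d$. For $p\ge1$ this is at most $\varepsilon$ by (3), so their $p$th powers sum to at most $\varepsilon^p$. For $p<1$, use $(y^*_r)^p\le\theta^{p-1}y^*_r$ and (3) to bound the sum by $\varepsilon$. ∎

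### 3.5 The Contribution of the Large Coordinates

From now on $z$ and $y$ have their final values. Let $H=\{i:|z_i|\ge4\alpha\}$. If $i\in H$ is not bad, then $|z_i|\le\frac43|x_i|$. In any case $|z_i|^p\le2(|x_i|^p+|y_i|^p)$. So Lemma 8 gives
$$\sum_{i\in H}|z_i|^p\le3,\qquad\text{and hence}\qquad|H|\le3k.\tag{8}$$

Define $\tilde x_i=4\alpha+y_i$ for $i\in H$, and $\tilde x_i=x_i$ otherwise. The vector $\tilde x-x$ is known to us, and
$$F(x)=F(\tilde x)+\sum_{i\in H}|z_i+y_i|^p-\sum_{i\in H}|4\alpha+y_i|^p.\tag{9}$$
The offset $4\alpha$ keeps the last sum away from the singularity of $|t|^p$ at zero. One lemma then covers both sums.

**Lemma 9.** *Let $u$ be a known vector with $4\alpha\le|u_i|\le|z_i|$ for $i\in H$. In $J$ rounds we can estimate $\sum_{i\in H}|u_i+y_i|^p$ to within $O(\varepsilon)$.*

*Proof.* Order $H$ by decreasing $|z_i|$. For each level $s$, let $H_s$ hold the coordinates of ranks $s,\dots,2s-1$. In round $l$, apply Lemma 6 to every $H_s$, and let $Y_i^{(l)}$ be $\hat y_{c(i),i}$ clipped to $[-2\alpha,2\alpha]$. The estimate is
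$$\sum_{i\in H}|u_i|^p\sum_{j=0}^J\binom pj u_i^{-j}\prod_{l=1}^jY_i^{(l)}.\tag{10}$$

Let $\bar y$ be $y$ clipped to $[-2\alpha,2\alpha]$. Then $F(y-\bar y)\le2\varepsilon^{\bar p}$. Replacing $y$ by $\bar y$ changes the target sum by $O(\varepsilon)$: for $p\le1$ by subadditivity, and for $p>1$ by the triangle inequality and (8).

We have $|\bar y_i/u_i|\le1/2$ and $|\binom pj|\le2$. Cutting the binomial series of $|u_i+\bar y_i|^p$ after degree $J$ therefore costs $O(2^{-J})=O(\varepsilon)$ in total. It remains to compare (10) with this truncated series.

Replace the factors $\bar y_i$ by $Y_i^{(1)},Y_i^{(2)},\dots$ one at a time. The difference becomes
$$\sum_{l=1}^J\sum_{i\in H}v_i^{(l)}\big(Y_i^{(l)}-\bar y_i\big),\qquad v_i^{(l)}=|u_i|^p\sum_{j=l}^J\binom pj u_i^{-j}\,\bar y_i^{\,j-l}\prod_{l'<l}Y_i^{(l')}.$$
The weights $v^{(l)}$ are determined before round $l$, and $|v_i^{(l)}|\le8\cdot2^{-l}|u_i|^{p-1}$. So it suffices to show that, in one round and for predetermined weights $|v_i|\le|u_i|^{p-1}$,
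$$\Big|\sum_{i\in H}v_i(Y_i-\bar y_i)\Big|=O(\varepsilon).\tag{11}$$

If $i$ is not bad, then $|Y_i-\bar y_i-\eta_{c(i),i}|\le(|\eta_{c(i),i}|-\alpha)_+\le\zeta_{c(i)}$. If $i$ is bad, the same quantity is at most $|\eta_{c(i),i}|\le\theta+\zeta_{c(i)}$, because clipping is monotone and 1-Lipschitz.

Put $\omega_s=\max_{i\in H_s}|u_i|^{p-1}$ for nonempty $H_s$. Apply both parts of Lemma 5 to each group. The left side of (11) is then at most
$$2Q^7\sum_s\omega_sB_s+\theta\sum_{i\in H\text{ bad}}|u_i|^{p-1}.$$

By (8), $|u_i|^p\le3/s$ on $H_s$. Together with $|u_i|\ge\alpha\ge\theta$, this gives
$$s\,\omega_s^2\le3\alpha^{p-2},\qquad\omega_s\theta\le2\theta^{\min(p,1)}.$$
By (3), $\omega_sB_s\le4Q^{-10}\varepsilon$, so the first term is at most $\varepsilon$.

In the second term, $\theta\le|y_i|$. For $p\ge1$, Hölder's inequality, (8) and Lemma 8 bound it by $O(\varepsilon)$. For $p<1$, each summand is at most $\theta^p\le|y_i|^p$, and Lemma 8 applies directly. ∎

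### 3.6 The Contribution of the Small Coordinates

If $i$ is not bad then $|\tilde x_i|\le5\alpha$, and if $i$ is bad then $|\tilde x_i|\le5|y_i|$. By Lemma 8 and (8),
$$F(\tilde x)=O(1),\qquad\sum_{i:\,|\tilde x_i|>5\alpha}|\tilde x_i|^p=O(\varepsilon).\tag{12}$$

**Lemma 10.** *There is a linear sketch, independent of $\theta$, that occupies $O(m)$ words and needs $w^{O(1)}$ hash values and operations per item. For any fixed $\tilde x$ satisfying (12), it gives $F(\tilde x)$ to within $O(\varepsilon)$ with probability at least $1-2^{-4\lambda}$.*

*Proof.* *Extrapolation weights.* Put $N=4J^2$ and $h_l=l/N$ for $1\le l\le N$. By Markov's inequality for polynomials, a polynomial $q$ of degree at most $J$ has $\max|q'|\le2J^2\max|q|$ on $[0,1]$. Every point of $[0,1]$ is within $1/N$ of some $h_l$, so $|q(0)|\le2\max_l|q(h_l)|$.

By linear programming duality there are rationals $\kappa_l$, computable in time $J^{O(1)}$, such that
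$$\sum_l|\kappa_l|\le2,\qquad\sum_l\kappa_lq(h_l)=q(0)\quad\text{for all such }q.$$
Apply this to the Taylor polynomial in $h$ of $(1-e^{-hu})/(hu)$. We obtain
$$\Big|\sum_l\kappa_l\frac{1-e^{-h_lu}}{h_l}-u\Big|\le\frac{2u}{(J+2)!}\le\varepsilon u\qquad(0\le u\le1).\tag{13}$$

*The sketch.* We first describe it with real coefficients. Keep two arrays, labeled $+$ and $-$, of $m$ counters each. Write $\kappa_l^\pm=(\pm\kappa_l)_+$. In each array, every coordinate owns
$$R=\lceil NQ^{40}(5T)^p\rceil$$
*balls*. Each ball is assigned a uniformly random counter.

In array $\pm$, a ball has weight $h=h_l$ with probability $\kappa_l^\pm/(2l)$, and weight $h=0$ with the remaining probability. Thus $\mathbb Eh\le1/N$. The ball's coefficient is $h^{1/p}\sigma|S|$. Here $\sigma$ is a uniform sign and $S$ is $p$-stable, with $\mathbb Ee^{\mathrm itS}=e^{-|t|^p}$. On item $(i,\Delta)$, each ball of $i$ adds $\Delta$ times its coefficient to its counter.

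Put $\ell=\varepsilon m$. The triples (counter, $h$, $|S|$) are $C'\ell$-wise independent across balls, for a large constant $C'$. The signs form an independent family with the same degree of independence.

For one array, let $C_1,\dots,C_m$ be the counters for $\tilde x$, divided by $5\alpha$. Let $\hat\mu^\pm=\frac1m\sum_r\cos C_r$, and put $\gamma=R/(NQ^{40}(5T)^p)\in[1,2]$. The estimate is
$$\frac2\gamma\ln\frac{\hat\mu^-}{\hat\mu^+}.$$

*The mean.* Put $u_i=|\tilde x_i/(5\alpha)|^p$, so that $\frac{R}{Nm}\sum_iu_i=\gamma F(\tilde x)$. Under full independence, $\mathbb E\cos C_r$ equals
$$\mu^\pm=\prod_i\Big(1-\frac{\psi^\pm(u_i)}m\Big)^R,\qquad\psi^\pm(u)=\frac1{2N}\sum_l\kappa_l^\pm\frac{1-e^{-h_lu}}{h_l}\le\min\Big(1,\frac uN\Big).$$
Hence
$$-\ln\mu^\pm=\frac Rm\sum_i\psi^\pm(u_i)+O(1/m)=O(1).$$
Use (13) for the terms with $u_i\le1$ and (12) for the rest. This gives
$$\ln(\mu^-/\mu^+)=\gamma F(\tilde x)/2+O(\varepsilon).$$
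Since $\mu^\pm=\Omega(1)$, it remains to prove that $\hat\mu^\pm=\mu^\pm+O(\varepsilon)$.

*Concentration.* Fix an array, with mean $\mu$, and a sign $\rho\in\{-1,1\}$. Put
$$X_r=\frac{2+\rho\cos C_r}{3},\qquad\nu=\frac{2+\rho\mu}{3}\in[1/3,1].$$
Let $I$ be a set of $\ell$ counters.

First suppose that the balls are fully independent. Given their counters and weights, the $C_r$ are independent and $\mathbb E\cos C_r=e^{-\Lambda_r}$, where $\Lambda_r$ is the sum of $hu_i$ over the balls in counter $r$. By (2), $\mathbb E\prod_{r\in I}X_r\le\nu^\ell$.

To pass to limited independence, expand $\prod_{r\in I}X_r$ in the exponentials $\exp(\mathrm i\sum_{r\in I}\xi_rC_r)$, with $\xi_r\in\{-1,0,1\}$. The absolute values of the coefficients sum to 1. Each exponential has the form treated in Lemma 3(b), with one term $\sigma_jA_j$ for each ball.

The inequality $\min(1,a^2)\le7\int_0^1(1-\cos at)\,dt$ gives $\mathbb E\min(1,a^2S^2)\le7|a|^p$. Therefore
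$$\sum_j\mathbb E\min(1,A_j^2)\le7R\,\frac\ell m\sum_i\frac{u_i}N=O(\ell).$$
If $C'$ is large enough, Lemma 3(b) shows that limited independence changes each expectation by at most $3^{-\ell}\le\nu^\ell$. So $\mathbb E\prod_{r\in I}X_r\le2\nu^\ell$. Now Lemma 3(a), with $a=(\nu+8\varepsilon)m$, gives
$$\Pr\Big(\sum_rX_r\ge(\nu+9\varepsilon)m\Big)\le2(1+8\varepsilon)^{-\varepsilon m}\le2^{1-8\lambda}.$$
Taking both values of $\rho$, we have $|\hat\mu-\mu|\le27\varepsilon$ except with probability $4\cdot2^{-8\lambda}$.

*Precision.* A ball's weight and $|S|$ can be generated from three uniform reals, using the formula of [CMS76] for $S$. Outside a set of measure $\tau$, that formula and its derivatives are bounded by $\tau^{-O(1)}$. As in [Ind06, KNW10], the first $O(\log(1/\tau))$ bits of the reals thus yield a multiple of $\tau$, of magnitude $\tau^{-O(1)}$, that is within $\tau$ of the true coefficient except with probability $\tau$. It is computable in time $\log^{O(1)}(1/\tau)$.

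Take $\tau=2^{-C''w}$ for a large constant $C''$. The hash function supplies the leading bits, and the algorithm uses these rounded coefficients. For the analysis, complete the reals with independent bits.

By $\ell$-wise independence, the probability that $\ell$ balls of an array have error more than $\tau$ is at most $(nR\tau)^\ell\le2^{-8\lambda}$. Otherwise such balls affect at most $\varepsilon m$ counters. Every other $C_r$ moves by at most $\tau R\|\tilde x\|_1/(5\alpha)=O(\tau Rnk^{1/p})$, which is less than $\varepsilon$. So rounding changes $\hat\mu$ by at most $3\varepsilon$.

The total failure probability for the two arrays is at most $10\cdot2^{-8\lambda}\le2^{-4\lambda}$. ∎

### 3.7 Top Level Algorithm, Correctness

For a given $\theta$, we run the two recovery phases, apply Lemma 9 with $u=z$ and with $u_i=4\alpha$, apply Lemma 10 to $\tilde x$, and combine the results by (9). This takes $O(w)\le Q$ rounds. The sketch of Lemma 10 has its own randomness, so it is independent of $\tilde x$.

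Each round depends on the earlier ones, while Lemma 5 concerns fixed inputs. We handle this in one of two ways.

* **Case $\lambda\le m/Q$.** Keep an independent cell sketch for each round. Together they occupy $O(m+QK)=O(m)$ words. Given the earlier rounds, the input to the next one is fixed. Each round invokes $Q^{O(1)}$ events, so some round fails with probability at most $Q^{O(1)}2^{-4\lambda}$.

* **Case $\lambda>m/Q$.** Use one cell sketch for all rounds. For fixed $x$ and $\theta$, the events of a round are specified by the current $z$ and the earlier values $Y_i^{(l)}$. (The groups of Lemma 6 also depend on the sets $\Gamma_s$, which Lemma 5(b) allows.) A round multiplies magnitudes and denominators by at most $(nM)^{O(1)}$, so in the original units these data are dyadic rationals of at most $Q$ bits each. Up to the first failure, they are described by at most $Q^7k<\lambda$ bits. A union bound over all descriptions bounds the failure probability by $Q^{O(1)}2^{-3\lambda}$.

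Return to the original units. We have shown that for each $\theta$ with $F(x)\le U=k\theta^p$, the procedure returns $X_\theta$ with
$$|X_\theta-F(x)|\le C_0\varepsilon U,$$
except with probability $Q^{O(1)}2^{-3\lambda}$. Here $C_0$ is a constant, and we may assume that $C_0\varepsilon\le1/16$.

It remains to find $\theta$. Start with the least power of two for which $U\ge nM^p$, and repeat the following steps.

1. If $U<1$, output 0 and stop.
2. If $X_\theta\ge U/8$, output $X_\theta$ and stop.
3. Otherwise halve $\theta$.

There are $O(w)$ possible values of $\theta$, and $\lambda\ge Q$. So with probability at least $1-2^{-\lambda}\ge1-\delta$, the error bound holds for all of them that satisfy $F(x)\le U$. Assume that it does.

If we reach Step 3, then $F(x)\le U/4\le2^{-p}U$, so the condition $F(x)\le U$ survives the halving. If we stop in Step 1, then $F(x)<1$, and so $x=0$. If we stop in Step 2, then $F(x)\ge U/16$, and the relative error is at most $16C_0\varepsilon$. This proves the accuracy claim of Theorem 4.

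### 3.8 Algorithm in the Sketch Model

Once any buffered items have been processed, every counter is a linear function of the input. Two sites that share the hash functions can sketch $\langle a_i\rangle$ and $\langle b_i\rangle$ separately. The difference of their sketches is the sketch of $a-b$, to which Section 3.7 applies.

### 3.9 Cost

**Space.** The cell sketches and the two arrays hold $O(m)$ counters of $O(w)$ bits each. By Section 3.7 and Lemma 10, the hash functions occupy $O(m)$ words. The disperser and the stable coefficients need $w^{O(1)}\le m$ words of workspace.

**Time per item.** An item needs $w^{O(1)}$ hash values. Given them, it changes $w^{O(1)}d$ counters, each in time $w^{O(1)}$.

Collect items in a buffer of size $m/w^{O(1)}$, small enough that a full buffer needs at most $m$ hash values. Evaluate these by Lemma 1, first those that determine the cells and then the rest. This costs $w^{O(1)}$ per buffered item. Use two buffers, and process one at a steady rate while the other fills. The worst-case time per item is then $w^{O(1)}d$.

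For $p\ge1$ we have $d=O\big(Q^{58}(1+\lambda/(\varepsilon m^{1/p}))\big)$. For $p<1$ we have $d=O(Q^{58})$. This is the stated bound.

**Pre- and post-processing.** Pre-processing chooses the finite fields and hash functions and solves the linear program for the $\kappa_l$. Post-processing runs $O(w^2)$ rounds. Each scans the $n$ coordinates and manipulates lists of $O(Q^5k)$ short numbers. The final formulas need only be evaluated to within $\varepsilon U$. All of this takes time polynomial in $n$ and $w$. The proof of Theorem 4 is complete. ∎

## 4 Discussion

### 4.1 Relationship with Previous Work

The cases $p=2$ and $p=1$ go back to [AMS96] and [FKSV02], and the range $0<p\le2$ to [FS01] and [Ind06]. Optimal space for $p<2$ is due to [KNW10]. The matching lower bound with its dependence on $\delta$ is due to [JW13].

The closest result to ours is that of Kane, Nelson, Porat and Woodruff [KNPW11]. Kacham, Pagh, Thorup and Woodruff [KPTW23] reduce its update time to $O(\log n)$ for polynomially small $\varepsilon$. Both have constant failure probability and are amplified by repetition.

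Alman and Yu [AY20] maintain $\log n$ repetitions of a constant-size sketch in time $O(\log^{0.582}n)$, by word-level matrix multiplication. Their saving is a power of the word length. To our knowledge, no earlier algorithm for these moments with comparable space saves more than a factor $w^{O(1)}$ over time $\lambda$. The update-time lower bounds of [LNN15] are at most logarithmic in $n$, so they are consistent with Theorem 4.

Very small $\delta$ has been studied for neighboring problems. Fast updates for counting distinct elements without deletions appear in [BJWY20]. Sparse recovery with very small failure probability is studied in [GNPRS13, LNW18].

We use the following earlier ideas.

* The split into large and small coordinates comes from [NW10, KNPW11], and batched polynomial hashing from [KNPW11].
* Repeated identification, estimation and pruning is a standard pattern in sparse recovery [GSTV07]. Indyk [Ind08] used extractors to make such recovery explicit.
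* The array in a cell is a Kautz–Singleton design [KS64]. Related designs are used for point queries in [NNW14] and, with random signs, for dimension reduction in [KN14].
* Estimating powers by products of independent estimates in a Taylor series is Ganguly's method [Gan15].
* Stable coefficients are from [Ind06], and the logarithm of an average cosine is an estimator of [KNW10]. The weights $\kappa_l$ are a form of Richardson extrapolation.
* Lemma 3(a) is the method of [SSS95]. Lemma 3(b) is a variant of the bounded-independence estimates in [KNW10, GKM18].
* The union bound over descriptions in Section 3.7 resembles the computation-paths argument of [BJWY20].

Our contribution is the trade-off in Theorem 4. It rests on the combination of dispersers and designs, which yields the residual bound (7) with failure probability $2^{-\lambda}$ from sparse columns. The decomposition (9) and Lemma 10 then preserve the $O(\lambda/\varepsilon^2)$ count of counters for $p<2$.

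### 4.2 Open Problems

We do not prove that the factor $\lambda^{1-1/p}$ is necessary for $p>1$. Section 3.1 explains only why it appears in this construction. Can optimal space and time $w^{O(1)}$ be achieved together for $1<p\le2$?

For $p<2$, the factor $T^{p-2}$ in (3) absorbs the polylogarithmic losses of the cell sketch. At $p=2$ it is absent, and we pay for those losses in space. Removing that overhead is open, as is reducing the power of $w$ enough to compete at $\delta=1/n$.
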